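\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Algorithm}{Algorithm}
\newtheorem{Remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\allowdisplaybreaks

\begin{document}

\title{A Critical Transmission Price for Learning\\ Self-Triggered Control of Linear Gaussian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how fast a self-triggered controller for an unknown discrete-time linear system can be learned from the samples that it chooses to take. The plant is driven by Gaussian noise of known covariance, the input is held over transmission intervals of bounded length, and each transmission adds a price $\lambda$ to a quadratic cost. Regret over $T$ steps is measured against the best model-based co-design of controller and trigger. For stabilizable plants with an invertible state matrix and an input matrix of full column rank, we show that the order of the regret changes at an explicit price $\lambda_c$, given by the Riccati equation. On average over small balls of plants, the optimal order is $\sqrt T$ for $\lambda<\lambda_c$ and $\log T$ for $\lambda>\lambda_c$. One algorithm, whose only prior information on the system matrices is a stabilizing gain, attains both orders. We also resolve the approach to the threshold from below. Over the plants near a critical one that satisfy $0\le\lambda_c-\lambda\le\epsilon\le1$, the minimax regret has order $T^{1/4}+\sqrt{\epsilon T}$ for one input and at least two states, whereas it keeps the order $\sqrt T$ for two or more inputs. The exponent $1/4$ is attained by deliberately skipping samples, and no learner that takes every sample can attain it.
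\end{abstract}

\section{Introduction}
In a networked control loop, every measurement consumes energy and bandwidth. An event-triggering scheme saves transmissions by monitoring the state and sending it only when needed. A self-triggering scheme (STS) also saves the monitoring: each transmission fixes the time of the next one, and the sensor sleeps in between \cite{Heemels}. When the model is known, inputs and transmission times can be designed together with guarantees on a quadratic cost \cite{Gommans,Nishida}.

For unknown discrete-time systems, Wang \emph{et al.} \cite{Wang} co-designed a feedback gain and a triggering matrix from noisy offline data. Their STS predicts the state through the lifted data-based parametrization of \cite{Wildhagen}; a design based on trajectory prediction is given in \cite{Liu}. These results concern stability. They do not quantify how much performance and communication are lost relative to the best model-based design, or how fast this loss can be removed in operation. An STS sees only the samples that it requests, so saving transmissions also reduces its data. We therefore ask \emph{what it costs to learn the optimal controller and STS from the transmitted samples alone}.

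The usual measure of this cost is regret. For the linear quadratic regulator (LQR) with a measurement at every step, the optimal regret over $T$ steps has order $\sqrt T$ \cite{Abbasi,Mania,Simchowitz,Ziemann}. The obstruction is that data generated by $u=Kx$ reveal only $A+BK$, which does not determine the optimal gain \cite{Polderman}. Logarithmic or polylogarithmic regret is known when $A$ or $B$ is given \cite{Cassel,Jedra}, in degenerate problems \cite{Vignola}, and in episodic problems where a time-varying gain supplies excitation \cite{Basei}. A transition between the two orders occurs in a memoryless problem \cite{ZiemannPhase}. Communication enters in \cite{Han}, which counts the bits needed for $\sqrt T$ regret, and in \cite{Treven}, which bounds episodic regret under a cost per interaction.

The closest general result is \cite{WangLee}. It obtains polylogarithmic episodic regret by assuming that the optimal policy is smooth and persistently exciting. An optimal STS switches between intervals, so it is not smooth. Whether it is exciting turns out to depend on the price $\lambda$ of a transmission.

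We treat plants with $n$ states, $m$ inputs, Gaussian noise of known covariance, a zero-order hold and bounded transmission intervals. We assume that $(A,B)$ is stabilizable, $A$ is invertible and $B$ has full column rank. The contributions are the following.
\begin{enumerate}
\item[\textbf{c1)}] An explicit critical price $\lambda_c$. The optimal STS beats every admissible constant sampling period exactly when $\lambda>\lambda_c$, and its transmitted samples are then persistently exciting (Theorems \ref{th:price} and \ref{th:pe}).
\item[\textbf{c2)}] An algorithm that starts from a stabilizing gain and has regret $O(\sqrt T)$ for every plant with $\lambda<\lambda_c$ and $O(\log T)$ for almost every plant with $\lambda>\lambda_c$. Both orders are optimal on average over small balls of plants (Theorems \ref{th:upper} and \ref{th:lower}).
\item[\textbf{c3)}] The local minimax regret in the layer $0\le\lambda_c-\lambda\le\epsilon$, uniformly in $\epsilon\in[0,1]$. Its order is $T^{1/4}+\sqrt{\epsilon T}$ if $m=1$ and $n\ge2$, and $\sqrt T$ if $m\ge2$ (Theorem \ref{th:critical}).
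\end{enumerate}
The exponent $1/4$ comes from the lifted disturbance. In \cite{Wang,Wildhagen} this disturbance is a quantity to be bounded. In our stochastic setting its covariance carries information on $A$ that linear feedback hides from consecutive samples.

Section \ref{sec:pre} states the problem. Section \ref{sec:model} treats the model-based STS and Section \ref{sec:data} the data-driven one. Section \ref{sec:example} gives an example, and Section \ref{sec:end} concludes.

{\it Notation.} The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|v\|_G^2=v^\top Gv$. We write $\mathrm{Sym}\{X\}=X+X^\top$, $\mu(f)=\int f\,d\mu$, and $\mathbf 1$ for an indicator. Lebesgue measure is denoted by $\vol$, and ``almost every'' refers to it. The relation $a\asymp b$ means $cb\le a\le Cb$ for positive constants $c,C$.

\section{Preliminaries}\label{sec:pre}
The plant is
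\begin{equation}\label{eq:plant}
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad x(0)=x_0\in\mathbb R^n,\quad u(t)\in\mathbb R^m,
\end{equation}
where $\theta=[A~B]$ is unknown and the $w(t)$ are independent standard Gaussian vectors. Any known positive definite covariance reduces to this case by a change of coordinates. Unlike in \cite{Wang}, the noise also acts in closed loop.

Fix an integer $\bar s\ge2$ and put $t_0=0$. At time $t_k$ the sample $y_k=x(t_k)$ is transmitted. A \emph{policy} then chooses an action $(u_k,s_k)\in\mathbb R^m\times\{1,\dots,\bar s\}$ as a measurable function of $y_0,\dots,y_k$ and an independent random seed. The input $u_k$ is held until $t_{k+1}=t_k+s_k$, and nothing is observed in between. We write $z_k=(y_k,u_k)$. For known $Q,R\succ0$ and $\lambda\ge0$, the stage cost is
\[
\mathsf c(t)=\|x(t)\|_Q^2+\|u(t)\|_R^2+\lambda\mathbf 1\{t\in\{t_0,t_1,\dots\}\}.
\]
Let $J^*(\theta)$ be the infimum of $\limsup_T T^{-1}\E_\theta\sum_{t<T}\mathsf c(t)$ over all policies, including those designed with knowledge of $\theta$. The regret of a policy is
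\[
\Reg_T(\theta)=\E_\theta\sum_{t<T}\mathsf c(t)-TJ^*(\theta).
\]

\begin{Assumption}[\emph{Regular plant}]\label{as:reg}
The pair $(A,B)$ is stabilizable, $A$ is invertible, and $B$ has rank $m$.
\end{Assumption}
For $m\le n$, regular plants form an open set of full measure. Let $P\succ0$ be the stabilizing solution of the Riccati equation
\[
P=Q+A^\top PA-K^\top GK,\qquad G=R+B^\top PB,\qquad K=-G^{-1}B^\top PA,
\]
and put $F=A+BK$ and $H=K(I-F)$. These matrices are smooth in $\theta$; a subscript indicates the plant when needed. Since
\begin{equation}\label{eq:ric}
RK=-B^\top PF,\qquad A=(I+BR^{-1}B^\top P)F,
\end{equation}
the Schur stable matrix $F$ is invertible, and $K$ and $H$ have rank $m$. The \emph{critical price} is
\begin{equation}\label{eq:lc}
\lambda_c(\theta)=\tr(K^\top GK)=\tr(Q+A^\top PA-P)>0.
\end{equation}

Suppose that $u$ is held from state $x$. Let $X_j$ be the state after $j$ steps, let $\hat x_j=\E X_j$, and put $v_j=u-K\hat x_j$. The covariance of $X_j$ is $W_j=\sum_{i<j}A^i(A^i)^\top$. The samples therefore obey the lifted system
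\begin{equation}\label{eq:lift}
y_{k+1}=\hat x_{s_k}+W_{s_k}^{1/2}\nu_k,
\end{equation}
where $\hat x_{s_k}$ is computed from $z_k$ and the $\nu_k$ are independent standard Gaussian vectors. Moreover,
\begin{equation}\label{eq:v}
\hat x_{j+1}=F\hat x_j+Bv_j,\qquad Hx=v_1-(I-KB)v_0 .
\end{equation}
An action $(u,s)$ at $x$ is \emph{$L$-close} for a plant if $\|v_j\|\le L$ for all $j<s$, with $v_j$ computed for that plant. By \eqref{eq:v}, an $L$-close action has $s=1$ whenever $\|Hx\|>(1+\|I-KB\|)L$.

Throughout, $\theta_0$ is a regular plant, $\cU$ is a sufficiently small closed ball of regular plants centered at $\theta_0$, and $\cU'$ is the concentric ball of half the radius. We fix a norm $|\cdot|$ and $\gamma<1$ with $|F_\theta|<\gamma$ on $\cU$. Positive constants $c,C$ may change from line to line. They may depend on $\cU$ and on the fixed data of the problem, but not on the plant in $\cU$, the policy or the horizon.

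By \eqref{eq:lift}, each $y_k$ with $k\ge1$ is conditionally Gaussian with covariance between $I$ and $CI$. In particular,
\begin{equation}\label{eq:small}
\Prob\big(|a^\top y_k|\le\eta\mid\text{past}\big)\le\eta\qquad\text{if }\|a\|=1 .
\end{equation}
By the chain rule, the Kullback--Leibler divergence between the laws of the seed and $y_0,\dots,y_N$ under $\theta,\theta'\in\cU$ satisfies
\begin{equation}\label{eq:kl}
\mathrm{KL}\le C\,\E_\theta\sum_{k<N}\big(\|\hat x_{s_k}-\hat x_{s_k}'\|^2+\|W_{s_k}-W_{s_k}'\|^2\big),
\end{equation}
where primes refer to $\theta'$. If $\mathrm{KL}\le1/8$, Pinsker's inequality bounds the total variation distance by $1/4$ \cite{Tsybakov}. For nonnegative functions $Y,Y'$ of these observations with $Y+Y'\ge b$ on an event $E$, it follows that
\begin{equation}\label{eq:test}
\E_\theta Y+\E_{\theta'}Y'\ge b\,\big(\Prob_\theta(E)-1/4\big).
\end{equation}
We also need a quantitative ergodic theorem.

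\begin{Lemma}[{\emph{Harris' theorem} \cite[Theorems 1.2 and 1.3]{Hairer}}]\label{le:harris}
Let a Markov kernel $\cP$ satisfy $\cP V\le aV+b$, where $V\ge0$ and $0<a<1$. Suppose that $\cP(x,\cdot)\ge\alpha\nu$ on $\{V\le r\}$ for a probability measure $\nu$, some $\alpha>0$ and some $r>2b/(1-a)$. Then $\cP$ has a unique invariant law $\mu$, and $|\cP^kf-\mu(f)|\le C_0\gamma_0^k(1+V)$ whenever $|f|\le1+V$. The constants $C_0$ and $\gamma_0<1$ depend only on $a,b,\alpha,r$.
\end{Lemma}

\section{Model-Based Self-Triggered Control}\label{sec:model}
This section constructs the optimal STS, identifies the role of $\lambda_c$, and proves self-excitation above it.

\subsection{Stability under model mismatch}
We use $\vartheta$ for the plant on which a design is based and $\theta$ for the plant to which it is applied.

\begin{Lemma}[\emph{Close rules}]\label{le:close}
Fix $L>0$ and $q\ge1$. The following statements hold uniformly over $\vartheta,\theta\in\cU$, with constants depending on $L$ and $q$.
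\begin{enumerate}
\item An action that is $L$-close for $\vartheta$ gives $|y_{k+1}|\le\gamma|y_k|+C(1+\|\nu_k\|)$.
\item Let a measurable rule $x\mapsto(u,s)$ be $L$-close for $\vartheta$ everywhere. The kernel $\cP_\theta$ of $(y_k)$ has an invariant law $\mu_\theta$ with bounded moments and with a density bounded below on each bounded set. If $|f|\le1+\|x\|^q$, then $|\cP_\theta^kf-\mu_\theta(f)|\le C\gamma_q^k(1+\|x\|^q)$ with $\gamma_q<1$.
\item For such $f$, $\mu_\theta(f)=\mu_\vartheta(f)+\langle a,\theta-\vartheta\rangle+O(\|\theta-\vartheta\|^2)$, where $a$ is independent of $\theta$ and $\|a\|\le C$.
\end{enumerate}
\end{Lemma}
\begin{proof}
By \eqref{eq:v}, the mean of $y_{k+1}$ under $\vartheta$ is $F_\vartheta^{s}y_k+O(L)$. The mean under $\theta$ differs from it by at most $C\|\theta-\vartheta\|(\|y_k\|+L)$. Since $|F_{\theta_0}|<\gamma$ and $\cU$ is small, 1) follows.

Statement 1) gives the drift condition of Lemma \ref{le:harris} for $V=|x|^q$. The Gaussian transition densities are bounded below when both arguments are bounded. This gives the minorization and, by invariance and the moment bound, the lower bound on the density of $\mu_\theta$. Hence 2) holds.

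For 3), put $\hat f=\sum_{k\ge0}(\cP_\vartheta^kf-\mu_\vartheta(f))$. Then $|\hat f|\le C(1+\|x\|^q)$ and $\hat f-\cP_\vartheta\hat f=f-\mu_\vartheta(f)$, so that
\[
\mu_\theta(f)-\mu_\vartheta(f)=\mu_\theta\big((\cP_\theta-\cP_\vartheta)\hat f\big).
\]
Differentiating the Gaussian density twice in $\theta$ gives
\[
(\cP_\theta-\cP_\vartheta)\hat f=\langle f_1,\theta-\vartheta\rangle+O\big(\|\theta-\vartheta\|^2(1+\|x\|^{q+2})\big),\qquad \|f_1\|\le C(1+\|x\|^{q+1}).
\]
Thus $\mu_\theta(f)-\mu_\vartheta(f)=O(\|\theta-\vartheta\|)$. Applying this conclusion to the entries of $f_1$ proves 3) with $a=\mu_\vartheta(f_1)$.
\end{proof}

\subsection{Optimal co-design and the critical price}
Put $\lambda_j=\tr(K^\top GKW_j)$. Then $\lambda_c=\lambda_1<\lambda_2\le\lambda_3\le\cdots$, because $KA\ne0$. Define
\[
\ell(x,u,s)=\lambda+\E\sum_{j<s}\|u-KX_j\|_G^2=\lambda+\sum_{j<s}\|v_j\|_G^2+\sum_{j=1}^{s-1}\lambda_j .
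\]
Given a function $g$ and a number $\rho$, the \emph{excess cost} of an action is
\[
\cA(x,u,s)=\ell(x,u,s)-s\rho+\E g(X_s)-g(x).
\]

\begin{Lemma}[\emph{Bellman equation}]\label{le:bell}
For each regular plant there is a unique pair $(g,\rho)$, with $g$ Lipschitz and $g(0)=0$, such that $\min_{u,s}\cA(x,u,s)=0$ for all $x$. It depends continuously on the plant, locally uniformly in $x$. On $\cU$, the function $g$ is $C$-Lipschitz, $0\le\rho\le\lambda$, and
\begin{equation}\label{eq:coercive}
\cA(x,u,s)\ge c\sum_{j<s}\|v_j\|^2-C .
\end{equation}
\end{Lemma}
\begin{proof}
We use the vanishing discount method \cite{HLL}. For $\alpha\in[1/2,1)$, the contraction principle gives a continuous solution $0\le g_\alpha\le\lambda/(1-\alpha)$ of
\begin{equation}\label{eq:disc}
g_\alpha(x)=\min_{u,s}\Big\{\lambda+\E\sum_{j<s}\alpha^j\|u-KX_j\|_G^2+\alpha^s\E g_\alpha(X_s)\Big\}.
\end{equation}
Let $\Lambda<\infty$ be the Lipschitz constant, in $|\cdot|$, of $a\mapsto\E g_\alpha(a+w)$, where $w$ is standard Gaussian.

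Let $(u,s)$ be optimal at $x$. From $x+d$, transmit at each of $s$ steps and apply the inputs $u+KF^jd$. The states are $X_j+F^jd$, so the quadratic terms in \eqref{eq:disc} are unchanged. Averaging first over the last noise vector yields
\begin{equation}\label{eq:coarse}
g_\alpha(x+d)-g_\alpha(x)\le\bar s\lambda+\gamma\Lambda|d| .
\end{equation}
Hence $g_\alpha$ is within $\bar s\lambda$ of the $\gamma\Lambda$-Lipschitz function $\inf_y\{g_\alpha(y)+\gamma\Lambda|x-y|\}$. Gaussian smoothing makes the difference $C\bar s\lambda$-Lipschitz. Therefore $\Lambda\le\gamma\Lambda+C\bar s\lambda$, and $\Lambda\le C$ uniformly in $\alpha$.

Next compare an arbitrary action $(u,s)$ with $s$ single steps of the feedback $K$. The terminal states differ by $\sum_{j<s}F^{s-1-j}B(u-KX_j)$. By \eqref{eq:coarse}, the expression in braces in \eqref{eq:disc} exceeds $g_\alpha(x)$ by at least
\begin{equation}\label{eq:compare}
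\sum_{j<s}\E\big(c\|u-KX_j\|^2-C\|u-KX_j\|\big)-C\ge c\sum_{j<s}\|v_j\|^2-C .
\end{equation}
So the minimizers are $C$-close. Using a minimizer for $x$ at $x+d$, with $\|d\|\le1$, changes the expression in braces by at most $C\|d\|$. Thus $g_\alpha$ is $C$-Lipschitz. Along a sequence $\alpha\to1$, we have $g_\alpha-g_\alpha(0)\to g$ locally uniformly and $(1-\alpha)g_\alpha(0)\to\rho\in[0,\lambda]$. Passing to the limit in \eqref{eq:disc} gives $\min\cA=0$.

The comparison \eqref{eq:compare} proves \eqref{eq:coercive} for any Lipschitz solution. Let $(g',\rho')$ be a second one, and let $\cP$ and $\mu$ belong to a minimizing rule for $g$. Then
\[
g-g'\ge s(\rho'-\rho)+\cP(g-g').
\]
Integration against $\mu$ gives $\rho'\le\rho$, and symmetry gives equality. Consequently $g-g'=\cP(g-g')$ almost everywhere. Iterating and using Lemma \ref{le:close} shows that $g-g'$ is constant, hence zero. Uniqueness, the uniform bounds and the Arzel\`a--Ascoli theorem give continuity in the plant.
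\end{proof}

Fix a minimizer $\pi_\theta(x)=(u_\theta(x),s_\theta(x))$ of $\cA_\theta$ that is jointly measurable in $(\theta,x)$. By \eqref{eq:coercive}, we can fix $L\ge1$ such that, on $\cU$, every action with $\cA\le1$ is $L$-close. The function $h(a)=\E g(a+w)$ is real analytic. Whenever $s=1$ is optimal at $x$, and in particular whenever $\|Hx\|$ is large,
\begin{equation}\label{eq:one}
g(x)=\lambda-\rho+\min_v\big\{\|v\|_G^2+h(Fx+Bv)\big\},
\end{equation}
and all minimizers satisfy $\|v\|\le L$.

For an arbitrary policy, write $\cA_k=\cA_\theta(y_k,u_k,s_k)\ge0$ and $S_T(\theta)=\E_\theta\sum_{k:\,t_k<T}\cA_k$.

\begin{Lemma}[\emph{Regret representation}]\label{le:reg}
We have $J^*=\tr P+\rho$, and $\pi_\theta$ is optimal. For every policy and $\theta\in\cU$,
\begin{equation}\label{eq:reg}
\min\{S_{\lfloor T/2\rfloor},T/2\}-C\le\Reg_T\le S_T+C,\qquad
\E\sum_{k:\,t_k<T}\|z_k\|^2\le C(T+S_T).
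\end{equation}
\end{Lemma}
\begin{proof}
Put $J=\tr P+\rho$ and $V(x)=x^\top Px+g(x)$, and for the moment measure regret relative to $J$. Let $\bar{\mathsf c}_\theta(x,u,s)$ be the expected cost of one interval. Completing squares gives
\begin{equation}\label{eq:adv}
\cA=\bar{\mathsf c}_\theta-sJ+\E V(X_s)-V(x).
\end{equation}
Let $\tau\in[T',T'+\bar s)$ be the first transmission time not before $T'$. Summing \eqref{eq:adv} yields
\begin{equation}\label{eq:tele}
\E\sum_{t<\tau}(\mathsf c(t)-J)=S_{T'}+V(x_0)-\E V(x(\tau)).
\end{equation}
All terms are integrable if the expected cost before $T'$ is finite or, by \eqref{eq:coercive}, if $S_{T'}$ is finite. Since $V\ge-C$ and $\mathsf c\ge0$, taking $T'=T$ gives the upper bound on the regret. The bound on $z_k$ follows because $Q,R\succ0$.

For the lower bound we may assume finite regret. Let $T'$ be the largest multiple of $\bar s$ such that $T'+\bar s\le T$ and the block $[T',T'+\bar s)$ has expected cost at most $\bar s(J+1)$. Then $\E V(x(\tau))\le C$, so \eqref{eq:tele} gives $\Reg_{T'}\ge S_{T'}-C$. Each later complete block adds at least $\bar s$ to the regret. Hence $\Reg_T\ge S_{T'}+T-T'-C$. If there is no such $T'$, then $\Reg_T\ge T-C$. The lower bound follows in both cases. In particular, no policy has average cost below $J$, while $\pi_\theta$ has $S_T=0$.
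\end{proof}

\begin{Theorem}[\emph{Critical price}]\label{th:price}
Let the plant be regular. If $\lambda\le\lambda_c$, then $g=0$, $\rho=\lambda$, the rule $(Kx,1)$ is optimal, and
\begin{equation}\label{eq:sub}
\cA(x,u,s)=\sum_{j<s}\|v_j\|_G^2+\sum_{j=1}^{s-1}(\lambda_j-\lambda).
\end{equation}
If $\lambda>\lambda_c$, then $\rho<\lambda$, and all policies with a constant interval $s\le\bar s$ have average cost at least $J^*+c$.
\end{Theorem}
\begin{proof}
The choice $g=0$, $\rho=\lambda$ gives \eqref{eq:sub}. For $\lambda\le\lambda_c$ this expression is nonnegative and vanishes at $(Kx,1)$, so Lemma \ref{le:bell} identifies the solution.

Let $\lambda>\lambda_c$ and suppose that $\rho=\lambda$. The action $(Kx,1)$ gives $g(x)\le\E g(Fx+w)$. Integration against the invariant Gaussian law of $x^+=Fx+w$ forces equality everywhere. Since $g$ is Lipschitz and $F^k\to0$, iteration shows that $g$ is constant. Then $\cA(0,0,2)=\lambda_c-\lambda<0$, a contradiction.

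With constant interval $1$, the average cost is at least $\tr P+\lambda>J^*$. With constant interval $s\ge2$, we have $\cA_k>1$ whenever $\|Hy_k\|>C$. For $k\ge1$ this event has conditional probability at least $c$, because $y_k$ is Gaussian with covariance at least $I$. Lemma \ref{le:reg} completes the proof.
\end{proof}

\subsection{Self-excitation above the critical price}
Let $\mu_{\vartheta,\theta}$ be the invariant law of the samples when $\pi_\vartheta$ is applied to $\theta$. An interval of length one provides the linear regression $y_{k+1}=\theta z_k+\nu_k$. Above the critical price, these intervals alone identify the plant.

\begin{Theorem}[\emph{Self-excitation}]\label{th:pe}
Let $\theta_0$ be regular and $\lambda>\lambda_c(\theta_0)$. If $\cU$ is sufficiently small, then with $z=(x,u_\vartheta(x))$,
\[
\mu_{\vartheta,\theta}\big(\mathbf 1\{s_\vartheta=1\}\,zz^\top\big)\succeq cI\qquad\text{for all }\vartheta,\theta\in\cU .
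\]
\end{Theorem}
\begin{proof}
Otherwise there are $\vartheta_i,\theta_i\to\theta_0$ and unit vectors $(a_i,b_i)\to(a,b)$ on which the corresponding quadratic forms tend to zero. Unlabeled objects below refer to $\theta_0$.

Choose a nonempty open cone on which $\|Hx\|>c\|x\|$, and remove a large closed ball to obtain a set $\mathcal C$. On $\mathcal C$, all optimal actions have $s=1$ for plants near $\theta_0$. By the density bound in Lemma \ref{le:close}, a subsequence satisfies $a_i^\top x+b_i^\top u_{\vartheta_i}(x)\to0$ for almost every $x\in\mathcal C$. The inputs $u_{\vartheta_i}(x)$ are bounded for fixed $x$, and $\cA$ is continuous. So for almost every $x\in\mathcal C$ there is a minimizer $v$ in \eqref{eq:one} with
\[
(a+K^\top b)^\top x+b^\top v=0 .
\]
As $\|v\|\le L$, the linear term is bounded on $\mathcal C$. Thus $a=-K^\top b$, $b\ne0$ and $b^\top v=0$.

Put $\zeta=Fx+Bv$. The first-order condition in \eqref{eq:one} gives
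\begin{equation}\label{eq:foc}
v=-\tfrac12G^{-1}B^\top\nabla h(\zeta),\qquad x=F^{-1}\big(\zeta+\tfrac12BG^{-1}B^\top\nabla h(\zeta)\big).
\end{equation}
Smooth maps of $\mathbb R^n$ preserve null sets, so the points $\zeta$ are not contained in a null set. Hence a real analytic function that vanishes at all of them vanishes identically. By \eqref{eq:foc} and $b^\top v=0$, the nonzero vector $\beta_0=BG^{-1}b$ therefore belongs to the subspace
\[
\mathcal V=\{\beta:\beta^\top\nabla h\equiv0\}.
\]

We claim that $F\mathcal V\subseteq\mathcal V$. For $\beta\in\mathcal V$, the bounded continuous function $g(\cdot+t\beta)-g$ has zero Gaussian convolution, so it is zero. Comparing with the one-step action at $x+t\beta$ gives
\[
g(x)=g(x+t\beta)\le\lambda-\rho+\|v\|_G^2+h(\zeta+tF\beta),
\]
with equality at $t=0$. Thus $(F\beta)^\top\nabla h$ vanishes at all the points $\zeta$, which proves the claim.

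It follows that $\beta_1=(I-F)^{-1}F^{-1}\beta_0\in\mathcal V$. By \eqref{eq:ric},
\[
H\beta_1=KF^{-1}\beta_0=-R^{-1}B^\top PB\,G^{-1}b\ne0 .
\]
For any $x\in\mathbb R^n$, equation \eqref{eq:one} therefore holds at $x+t\beta_1$ when $t$ is large. Both sides are independent of $t$, because $\beta_1,F\beta_1\in\mathcal V$. So \eqref{eq:one} holds everywhere, and a rule with constant interval $1$ is optimal. This contradicts Theorem \ref{th:price}.
\end{proof}

\begin{Remark}[\emph{Source of the excitation}]
For $\lambda<\lambda_c$ the optimal input is linear in the state, and the matrix in Theorem \ref{th:pe} is singular. For $\lambda>\lambda_c$, the controller steers toward states from which sleeping is cheap. The correction is the term $v$ in \eqref{eq:foc}, and the proof shows that it is nonlinear in every input direction.
\end{Remark}

\section{Data-Driven Self-Triggered Control}\label{sec:data}
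We now let $\theta$ be unknown. We give a learning algorithm, prove matching lower bounds, and then treat the critical layer.

\subsection{Learning from the transmitted samples}
A quadratic bound on the loss of certainty equivalence is known for the LQR \cite{Mania}. Here we have no smoothness of $\pi_\vartheta$ in $\vartheta$. We use instead the classical fact that an infimum of uniformly smooth functions is semiconcave \cite{Cannarsa}. Define the loss per transmission
\[
\mathcal E(\vartheta,\theta)=\mu_{\vartheta,\theta}\big(\cA_\theta(\cdot,\pi_\vartheta(\cdot))\big).
\]

\begin{Lemma}[\emph{Certainty equivalence}]\label{le:ce}
There is a measurable $\Gamma\ge0$ such that $\mathcal E(\vartheta,\theta)\le\Gamma(\theta,r)$ whenever $\theta\in\cU'$, $\vartheta\in\cU$ and $\|\vartheta-\theta\|\le r$, and
\[
\int_{\cU'}\Gamma(\theta,r)\,d\theta\le Cr^2,\qquad\sup_{r>0}r^{-2}\Gamma(\theta,r)<\infty\ \text{ for almost every }\theta .
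\]
If $\lambda<\lambda_c$ on $\cU$, then $\Gamma(\theta,r)\le Cr^2$ for all $\theta\in\cU'$.
\end{Lemma}
\begin{proof}
Let $J(\vartheta,\theta)=\mu_{\vartheta,\theta}(\bar{\mathsf c}_\theta)/\mu_{\vartheta,\theta}(s_\vartheta)$, with $\bar{\mathsf c}_\theta$ evaluated along $\pi_\vartheta$. By \eqref{eq:adv},
\[
\mathcal E(\vartheta,\theta)=\mu_{\vartheta,\theta}(s_\vartheta)\,\big(J(\vartheta,\theta)-J^*(\theta)\big).
\]
Hence $J(\vartheta,\theta)\ge J^*(\theta)$, with equality at $\vartheta=\theta$. The cost $\bar{\mathsf c}_\theta$ is polynomial in $\theta$ with coefficients bounded by $C(1+\|x\|^2)$. Lemma \ref{le:close} thus provides $a_\vartheta$ and a constant $C_1$ with
\[
\big|J(\vartheta,\theta)-J^*(\vartheta)-\langle a_\vartheta,\theta-\vartheta\rangle\big|\le C_1\|\theta-\vartheta\|^2 .
\]
Consequently $f=C_1\|\cdot\|^2-J^*$ has a supporting affine function at every point of $\cU$, so it is convex. Write $\vartheta=\theta+\Delta$ with $\|\Delta\|\le r$ and $r$ small. Adding the expansions at $\theta$ and at $\theta+2\Delta$ gives
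\[
J(\vartheta,\theta)-J^*(\theta)\le f(\theta+2\Delta)-2f(\theta+\Delta)+f(\theta).
\]
Subtract from $f$ a supporting affine function at $\theta$. The result is convex, nonnegative and zero at $\theta$, and has the same second differences. Let $E_1,\dots,E_d$ be the coordinate matrices and $\varrho=2\sqrt d\,r$. Since $2\Delta$ lies in the convex hull of the $\pm\varrho E_i$, we may take
\[
\Gamma(\theta,r)=\bar s\sum_{i=1}^d\big(f(\theta+\varrho E_i)+f(\theta-\varrho E_i)-2f(\theta)\big).
\]
For $r$ bounded away from zero we take $\Gamma=Cr^2$, as $\mathcal E$ is bounded.

To bound the integral, multiply by a smooth nonnegative cutoff that equals one on $\cU'$ and is supported in the interior of $\cU$. Moving the second differences onto the cutoff gives $Cr^2$. The pointwise bound follows from Fubini's theorem, because a convex function of one variable is twice differentiable almost everywhere. If $\lambda<\lambda_c$ on $\cU$, then $J^*=\tr P+\lambda$ is smooth, which gives the last claim.
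\end{proof}

Suppose that a gain $K_0$ with $A+BK_0$ Schur stable is available, for instance from an offline design such as \cite{Wang}. The doubling epochs and the fallback gain below follow \cite{Simchowitz,Cassel}.

\begin{Algorithm}[\emph{Data-driven STS}]\label{alg}
Start with $\vartheta=0$. For $N=2,4,8,\dots$, run the following epoch.
\begin{enumerate}
\item Apply $\pi_\vartheta(y_k)$ for $N$ transmissions. If $\vartheta$ is not regular, or as soon as the proposed $z_k$ has norm above $N^{1/20}$, apply $(K_0y_k,1)$ instead for the rest of this step.
\item Form $Z=\sum z_kz_k^\top$ and $Y=\sum y_{k+1}z_k^\top$ over the transmissions of step 1) with $s_k=1$. If $Z\succeq N^{3/4}I$, set $\vartheta=YZ^{-1}$ and end the epoch.
\item Otherwise apply $(K_0y_k+d_k,1)$ for $M=\lceil\sqrt N\rceil$ further transmissions, with independent standard Gaussian $d_k$. Recompute $Z$ and $Y$ from these alone. Set $\vartheta=YZ^{-1}$ if $Z\succeq M^{3/4}I$, and $\vartheta=0$ otherwise.
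\end{enumerate}
\end{Algorithm}

\begin{Theorem}[\emph{Regret upper bounds}]\label{th:upper}
Let $\theta_0$ be regular and stabilized by $K_0$, and let $\cU$ be sufficiently small. For $T\ge2$, Algorithm \ref{alg} satisfies:
\begin{enumerate}
\item If $\lambda<\lambda_c(\theta_0)$, then $\sup_{\theta\in\cU'}\Reg_T(\theta)\le C\sqrt T$.
\item If $\lambda>\lambda_c(\theta_0)$, then $\int_{\cU'}\Reg_T(\theta)\,d\theta\le C\log T$.
\end{enumerate}
Moreover, $\Reg_T(\theta)=O(\log T)$ for almost every regular plant that is stabilized by $K_0$ and has $\lambda>\lambda_c(\theta)$.
\end{Theorem}
\begin{proof}
Let $\theta\in\cU'$, and count $k$ from the start of the epoch with parameter $N$. Call an event \emph{negligible} if its probability is $O(N^{-q})$ for every $q$, uniformly in $\theta$.

\emph{Localization.} An epoch consists of actions of $\pi_\vartheta$, possibly followed by steps with the stabilizing gain $K_0$. Hence, for some $\gamma_1<1$,
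\begin{equation}\label{eq:path}
\|y_k\|\le C\Big(b+\gamma_1^k\|y_0\|+\sum_{j<k}\gamma_1^{k-j}(\|\nu_j\|+\|d_j\|)\Big)
\end{equation}
throughout the epoch and at its end. Here $b=N^{1/20}$ is always valid, and $b=1$ is valid if $\vartheta\in\cU$, by Lemma \ref{le:close}. In the same way $\|u_k\|\le C(b+\|y_k\|+\|d_k\|)$. Induction over the epochs gives $\|z_k\|_{L^q}\le C_qN^{1/20}$ for every $q$.

The least-squares error is $(\sum\nu_kz_k^\top)Z^{-1}$. The sum is a martingale, because $s_k$ is chosen before $\nu_k$ is drawn. By Burkholder's inequality, the error on the event of acceptance has $L^q$ norm $O(N^{-1/5})$ in step 2) and $O(M^{-3/20})$ in step 3). In step 3), the conditional covariance of each $z_k$ after the first is at least $cI$, and the martingale part of $Z$ has $L^q$ norm $O(M^{7/10})$. So the event that step 3) is executed and $Z\not\succeq cMI$ is negligible. It follows that $\{\vartheta\notin\cU\}$ is negligible in every epoch.

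By \eqref{eq:path} and H\"older's inequality, all $z_k$ now have uniformly bounded moments. Markov's inequality and a union bound show that the fallback in step 1) is negligible. Since $\cA_k\le C(1+\|z_k\|^2)$, negligible events contribute $O(1)$ per epoch. By Lemma \ref{le:close}, the expected excess cost of step 1) is therefore at most
\begin{equation}\label{eq:epoch}
N\,\E\big[\mathbf 1\{\vartheta\in\cU\}\mathcal E(\vartheta,\theta)\big]+C .
\end{equation}

\emph{Estimation rate.} Let $\lambda>\lambda_c(\theta_0)$, and consider an uninterrupted run of $\pi_\vartheta$ with $\vartheta\in\cU$. Let $f$ be an entry of $\mathbf 1\{s_\vartheta=1\}zz^\top$ and put $\hat f=\sum_{k\ge0}(\cP_\theta^kf-\mu_{\vartheta,\theta}(f))$. Then
\[
\sum_{k<N}\big(f(y_k)-\mu_{\vartheta,\theta}(f)\big)=\hat f(y_0)-\hat f(y_N)+\sum_{k<N}\big(\hat f(y_{k+1})-\cP_\theta\hat f(y_k)\big)
\]
has $L^q$ norm $O(\sqrt N)$. By Theorem \ref{th:pe}, $Z\succeq cNI$ in step 2) outside a negligible event, and step 3) is negligible. Put $N_*=N$ in this case.

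If $\lambda<\lambda_c(\theta_0)$, an uninterrupted run has $u_k=K_\vartheta y_k$, so $Z$ is singular. Outside a negligible event the estimate then comes from step 3), whose expected excess cost is $O(M)$. Put $N_*=M$ in this case.

In both cases, the fourth moment of the martingale shows that the new estimate satisfies $\Prob(\|\vartheta-\theta\|>r)\le C(N_*r^2)^{-2}$ for $r\le\operatorname{diam}\cU$. Hence
\[
\E\big[\mathbf 1\{\vartheta\in\cU\}\mathcal E(\vartheta,\theta)\big]\le C\sum_{j\ge0}16^{-j}\,\Gamma\big(\theta,2^jN_*^{-1/2}\big).
\]

\emph{Summation.} By \eqref{eq:epoch} and Lemma \ref{le:ce}, an epoch has expected excess cost $O(\sqrt N)$ in case 1). In case 2) this cost is bounded independently of $N$, both after integration over $\cU'$ and for almost every fixed $\theta$. The first $T$ transmissions lie in the first $\lceil\log_2T\rceil$ epochs, so Lemma \ref{le:reg} gives the bounds. The algorithm does not depend on $\theta_0$, and a countable cover by balls $\cU'$ gives the last statement.
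\end{proof}

\subsection{Lower bounds}
Following \cite{Polderman,Simchowitz}, consider the direction $\dot\theta=[-DK~~D]$ with $D\in\mathbb R^{n\times m}$. It leaves the closed loop under the fixed gain $K$ unchanged. Differentiating $P=Q+K^\top RK+F^\top PF$ and using \eqref{eq:ric} gives $\dot P=F^\top\dot PF$, so $\dot P=0$. Then \eqref{eq:ric} and \eqref{eq:lc} give
\begin{equation}\label{eq:der}
\dot K=-G^{-1}D^\top PF,\qquad\dot W_2=-\mathrm{Sym}\{DKA^\top\},\qquad\dot\lambda_c=\tr(P\dot W_2).
\end{equation}

\begin{Lemma}[\emph{Two nearby plants}]\label{le:two}
Fix a policy and a constant $C_2$. For sufficiently small $\kappa>0$, independent of the policy, the following holds whenever $T\ge4\bar s$ and $1\le r\le\sqrt T$. Put $\delta^2=\kappa r/T$, and let $\theta,\theta'\in\cU$ both satisfy $\lambda\le\lambda_c$, with
\[
\big\|\theta'-\theta-\delta[-DK~~D]\big\|\le C_2\delta^2,\qquad\|D\|=1 .
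\]
Let $n_2$ count the indices $k<N=\lfloor T/(2\bar s)\rfloor$ with $s_k=2$, and put $S=S_{\lfloor T/2\rfloor}(\theta)$. Suppose that $S\ge r$, or $\dot W_2=0$, or $\E_\theta n_2\le C_2T/r$. Then
\[
\Reg_T(\theta)+\Reg_T(\theta')\ge c\kappa r-C .
\]
\end{Lemma}
\begin{proof}
If $S\ge r$, use Lemma \ref{le:reg}. So let $S<r$. The predicted means satisfy
\[
\hat x_{j+1}'-\hat x_{j+1}=A'(\hat x_j'-\hat x_j)+\delta Dv_j+O(\delta^2\|z_k\|).
\]
The covariances agree for $s=1$, differ by $\delta\dot W_2+O(\delta^2)$ for $s=2$, and differ by $O(\delta)$ for $s\ge3$. By \eqref{eq:sub}, $\cA\ge c\sum_j\|v_j\|^2+c\mathbf 1\{s\ge3\}$. Therefore \eqref{eq:kl} and \eqref{eq:reg} give
\[
\mathrm{KL}\le C\big(\delta^2S+\delta^2\|\dot W_2\|^2\,\E_\theta n_2+\delta^4T\big)\le C\kappa\le1/8 .
\]
Since $PF$ is invertible and $\delta$ is small, \eqref{eq:der} gives $\|K'-K\|\ge c\delta$. For any action at $y_k$, the excess costs under the two plants add up to at least $c\|(K'-K)y_k\|^2$. For $1\le k<N$, this is at least $c\delta^2$ with probability at least $1/2$, by \eqref{eq:small}. Summing \eqref{eq:test} over $k$ yields $S+S_{\lfloor T/2\rfloor}(\theta')\ge c\delta^2T=c\kappa r$. Lemma \ref{le:reg} finishes the proof.
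\end{proof}

Above the critical price, $\cA$ is not explicit. The next lemma finds a region in which it is nevertheless curved.

\begin{Lemma}[\emph{Curvature at distant states}]\label{le:far}
If $\cU$ is sufficiently small, there are $r_1$ and a vector $\xi$ with $K_{\theta_0}\xi\ne0$ such that
\[
\cA_\theta(x,u,s)\ge c\min\{1,\|u-u_\theta(x)\|^2\}
\]
for all actions, all $\theta\in\cU$, all $r\ge r_1$ and all $x$ with $\|x-r\xi\|\le1$.
\end{Lemma}
\begin{proof}
Let $K,F,H$ refer to $\theta_0$. Choose $\xi$ outside the countably many proper subspaces $\ker K$ and $\ker HF^j$, $j\ge0$. Let $\kappa_j$ be the upper limit of the local Lipschitz constant of $g_\theta$ at $x$, in the norm $|\cdot|$, as
\[
\theta\to\theta_0,\qquad r\to\infty,\qquad x/r\to F^j\xi .
\]
The $\kappa_j$ are bounded by Lemma \ref{le:bell}. We have $\nabla h_\theta(x)=\E\nabla g_\theta(x+w)$ and $\nabla^2h_\theta(x)=\E[w\nabla g_\theta(x+w)^\top]$. By Fatou's lemma, in the same limit the local Lipschitz constant of $h_\theta$ has upper limit at most $\kappa_j$, and $\|\nabla^2h_\theta\|$ has upper limit at most $C\kappa_j$.

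Since $HF^j\xi\ne0$, equation \eqref{eq:one} eventually holds near $x$, with $\|v\|\le L$. Its argument satisfies $(F_\theta x+B_\theta v)/r\to F^{j+1}\xi$. Thus $\kappa_j\le\gamma\kappa_{j+1}$, and boundedness forces all $\kappa_j$ to vanish.

For $\cU$ small, $r$ large and $\|x-r\xi\|\le1$, the function minimized in \eqref{eq:one} therefore has Hessian at least $G_\theta$ on $\|v\|\le L$. An action with $\cA_\theta\le1$ has $s=1$ and $\|v\|\le L$, so strong convexity gives the claim for it. For the other actions the claim is immediate.
\end{proof}

\begin{Theorem}[\emph{Regret lower bounds}]\label{th:lower}
Let $\theta_0$ be regular and $\cU$ sufficiently small. Every policy satisfies:
\begin{enumerate}
\item If $\lambda<\lambda_c(\theta_0)$, then $\liminf_TT^{-1/2}\int_E\Reg_T(\theta)\,d\theta\ge c\vol(E)$ for every measurable $E\subseteq\cU'$. In particular, $\limsup_T\Reg_T(\theta)/\sqrt T>0$ for almost every $\theta\in\cU'$.
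\item For each $\lambda\ge0$, $\int_{\cU'}\Reg_T(\theta)\,d\theta\ge c\log T-C$.
\end{enumerate}
\end{Theorem}
\begin{proof}
1) By \eqref{eq:sub}, $\E_\theta n_2\le CS$. Hence Lemma \ref{le:two} applies with $r=\sqrt T$, a fixed $D$, and $\theta'=\varphi_T(\theta)=\theta+\delta[-DK_\theta~~D]$. The map $\varphi_T$ tends to the identity in $C^1$. So it is eventually injective, its Jacobian tends to one, and $\vol(E\cap\varphi_T^{-1}E)\to\vol(E)$. Integrate the conclusion of the lemma over $E\cap\varphi_T^{-1}E$ and use $\Reg_T\ge-C$. This proves the first claim. Applied to the sets $\{\theta:\Reg_T(\theta)\le c\sqrt T/2\text{ for all }T\ge T_0\}$, it shows that they are null.

2) Take $\xi$ from Lemma \ref{le:far}. For $D=B$, equations \eqref{eq:der} and \eqref{eq:ric} give $\dot K\xi=G^{-1}RK\xi\ne0$. There are thus a matrix $\Delta$ and a ball $\mathcal B$ such that $\mathcal B+[0,1]\Delta\subseteq\cU'$ and $\|(K_{\theta+\Delta}-K_\theta)\xi\|\ge c$ on $\mathcal B$. Recall that $\|u_\theta(x)-K_\theta x\|\le L$. We can therefore fix $r\ge r_1$ so large that $\|u_{\theta+\Delta}-u_\theta\|\ge1$ on $\mathcal D=\{x:\|x-r\xi\|\le1\}$ for all $\theta\in\mathcal B$. Define a pseudometric on feedback maps by
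\[
\mathsf d(f,f')^2=\frac1{\vol(\mathcal D)}\int_{\mathcal D}\min\{1,\|f-f'\|^2\}\,dx .
\]
Split each segment from $\theta$ to $\theta+\Delta$ into $p$ equal parts. The triangle and Cauchy--Schwarz inequalities, followed by integration over $\mathcal B$, give
\begin{equation}\label{eq:chain}
\int_{\cU'\cap(\cU'-\Delta/p)}\mathsf d(u_\theta,u_{\theta+\Delta/p})^2\,d\theta\ge\vol(\mathcal B)/p^2 .
\end{equation}

For a power of two $N$, put $\sigma_N(\theta)=\E_\theta\sum_{N\le k<2N}\min\{1,\cA_k\}$. Let $p=\lceil C_3\sqrt N\rceil$ and $\theta'=\theta+\Delta/p$. Suppose first that $S_{2N\bar s}(\theta)\le N$. Then $\E_\theta\sum_{k<2N}\|z_k\|^2\le CN$ by \eqref{eq:reg}. For large $C_3$, \eqref{eq:kl} gives $\mathrm{KL}\le1/8$ for the first $2N$ transitions. For a large constant $r_0$, the events $E_k=\{\|z_{k-1}\|\le r_0\}$ satisfy $\sum_{N\le k<2N}\Prob_\theta(E_k)\ge3N/4$.

Given the seed and $y_0,\dots,y_{k-1}$, the policy defines a map $f_k:y_k\mapsto u_k$. On $E_k$, the conditional density of $y_k$ is at least $c$ on $\mathcal D$ under both plants. Lemma \ref{le:far} gives
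\[
\E_\theta\min\{1,\cA_k\}\ge c\,\E_\theta\big[\mathbf 1_{E_k}\mathsf d(f_k,u_\theta)^2\big],
\]
and likewise for $\theta'$. The two squared distances add up to at least $\mathsf d(u_\theta,u_{\theta'})^2/2$. Summing \eqref{eq:test} over $k$, and using $\mathsf d\le1$ when $S_{2N\bar s}(\theta)>N$, we obtain in all cases
\[
N\,\mathsf d(u_\theta,u_{\theta'})^2\le C\big(\sigma_N(\theta)+\sigma_N(\theta')\big)+N\mathbf 1\{S_{2N\bar s}(\theta)>N\}.
\]
With \eqref{eq:chain}, this gives $\int_{\cU'}(\sigma_N+N\mathbf 1\{S_{2N\bar s}>N\})\,d\theta\ge c$. Sum over the powers of two $N\le T/(4\bar s)$. The integrands add up to at most $3\min\{S_{\lfloor T/2\rfloor},T/2\}$, and Lemma \ref{le:reg} proves 2).
\end{proof}

\subsection{Learning by skipping samples}
Let $\lambda=\lambda_c(\theta_0)$. For $0\le\epsilon\le1$, define the critical layer and its minimax regret by
\[
\mathcal L_\epsilon=\{\theta\in\cU':0\le\lambda_c(\theta)-\lambda\le\epsilon\},\qquad
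\mathcal R_T(\epsilon)=\inf_{\text{policies}}\ \sup_{\theta\in\mathcal L_\epsilon}\Reg_T(\theta).
\]
The policy may use $\cU$ and $\epsilon$. For every plant in the layer, transmitting at each step is optimal when the model is known.

\begin{Theorem}[\emph{Critical layer}]\label{th:critical}
Let $\theta_0$ be regular, $\lambda=\lambda_c(\theta_0)$, and $\cU$ sufficiently small. Uniformly in $\epsilon\in[0,1]$ and in all sufficiently large $T$,
\[
\mathcal R_T(\epsilon)\asymp
\begin{cases}
T^{1/4}+\sqrt{\epsilon T},&m=1,\ n\ge2,\\
\sqrt T,&m\ge2 .
\end{cases}
\]
In both cases, a policy that transmits at every step has worst-case regret at least $c\sqrt T$ on $\mathcal L_\epsilon$.
\end{Theorem}
\begin{proof}
\emph{Lower bounds.} Taking $D=-AK^\top$ in \eqref{eq:der} gives $\dot\lambda_c>0$, so $\nabla\lambda_c(\theta_0)\ne0$. If a direction $D$ has $\dot\lambda_c=0$ at $\theta$, we can therefore correct $\theta+\delta[-DK~~D]$ by $O(\delta^2)$ along this gradient to obtain $\theta'$ with $\lambda_c(\theta')=\lambda_c(\theta)$. We apply Lemma \ref{le:two} to such pairs.

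For $m\ge2$, take $\theta=\theta_0$ and $D$ proportional to $AK^\top\Omega$, where $\Omega\ne0$ is a skew-symmetric $m\times m$ matrix. Then $D\ne0$, and $DKA^\top$ is skew-symmetric. Thus $\dot W_2=0$ and $\dot\lambda_c=0$, and the lemma applies with $r=\sqrt T$.

For $m=1$ and $n\ge2$, choose $\theta$ within half the radius of $\cU'$ from $\theta_0$ such that $\lambda_c(\theta)=\lambda+c\epsilon$. Take a unit vector $D\perp PAK^\top$, so that $\dot\lambda_c=0$. By \eqref{eq:sub} and \eqref{eq:v}, an interval of length two has excess cost at least $c(\epsilon+|Hy_k|^2)$. Separating the indices with $|Hy_k|\le T^{-1/4}$ and using \eqref{eq:small}, we get
\[
\E_\theta n_2\le CT^{3/4}+C\sqrt T\,S,\qquad\epsilon\,\E_\theta n_2\le CS .
\]
Put $r=\max\{T^{1/4},\sqrt{\epsilon T}\}$ and suppose that $S<r$. The first bound gives $\E_\theta n_2\le CT/r$ when $\epsilon\le T^{-1/2}$, and the second gives it otherwise. So the lemma applies with this $r$. If the policy transmits at every step, then $n_2=0$, and it applies with $r=\sqrt T$.

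\emph{Upper bound for $m\ge2$.} Run Algorithm \ref{alg} with $K_0=K_{\theta_0}$ as though the price were zero. It transmits at every step. By Theorem \ref{th:price}, its regret on $\mathcal L_\epsilon$ equals its regret at price zero, which is $O(\sqrt T)$ by Theorem \ref{th:upper}.

\emph{The policy for $m=1$.} Start with $\vartheta=\theta_0$ and the action $(K_\vartheta y_0,1)$. For $N=1,2,4,\dots$, put $\eta=1/\max\{N^{1/4},\sqrt{\epsilon N}\}$, and for $N\le k<2N$ apply
\begin{equation}\label{eq:skip}
u_k=K_\vartheta y_k,\qquad s_k=1+\chi_k,\qquad\chi_k=\mathbf 1\{|H_\vartheta y_k|\le\eta\}.
\end{equation}
Unmarked sums below run over $N<k<2N$. Let $\hat\Phi$ be the least-squares regression matrix of $y_{k+1}$ on $y_k$ over these indices with $\chi_k=0$. Let $\hat W$ be the average of $\omega_k\omega_k^\top$ over those with $\chi_k=1$, where $\omega_k$ is $y_{k+1}$ minus its mean as predicted by $\vartheta$. The next estimate is a measurably chosen minimizer
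\begin{equation}\label{eq:fit}
\vartheta^+\in\arg\min_{[A'~B']\in\cU}\ \|A'+B'K_\vartheta-\hat\Phi\|+\|I+A'A'^\top-\hat W\| .
\end{equation}
If $\hat\Phi$ or $\hat W$ is undefined, keep $\vartheta$.

The map $[A~B]\mapsto(A+BK_\vartheta,\,I+AA^\top)$ has injective derivative at $\theta=\vartheta=\theta_0$. Indeed, a kernel direction has the form $[-DK~~D]$ with $Da^\top+aD^\top=0$, where $a=AK^\top\ne0$. As $D$ and $a$ are vectors, this forces $D=0$. For small $\cU$, the map therefore has a Lipschitz inverse on its image, uniformly in $\vartheta$. Hence
\begin{equation}\label{eq:inv}
\|\vartheta^+-\theta\|\le C\big(\|\hat\Phi-A-BK_\vartheta\|+\|\hat W-W_2\|\big).
\end{equation}

\emph{Estimation error.} The actions \eqref{eq:skip} are $1$-close for $\vartheta$. By Lemma \ref{le:close}, all $y_k$ have bounded moments, and $\sum_{k<2N}\|y_k\|^2\le C(N+\sum_{k<2N}\|\nu_k\|^2)$. This is at most $CN$ with probability $1-O(1/N)$. On that event, for large $N$, at least half of the indices in the epoch satisfy $\|y_{k-1}\|\le r_0$, where $r_0$ is a large constant.

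Let $\E_{k-1}$ denote expectation given $y_0,\dots,y_{k-1}$. For $k>N$ and $N$ large, conditional Gaussianity and \eqref{eq:small} give
\begin{gather*}
\E_{k-1}\chi_k\ge c\eta\,\mathbf 1\{\|y_{k-1}\|\le r_0\},\qquad
\E_{k-1}\big[(1-\chi_k)y_ky_k^\top\big]\succeq cI,\\
\E_{k-1}\big[\chi_k(1+\|y_k\|^q)\big]\le C_q\eta\,(1+\|y_{k-1}\|^q).
\end{gather*}
The martingale parts of the three sums below have second moments $O(N\eta)$, $O(N\eta)$ and $O(N)$. By Chebyshev's inequality, with probability at least $1-C/(N\eta)$,
\begin{equation}\label{eq:good}
\sum\chi_k\ge cN\eta,\qquad\sum\chi_k\|y_k\|^2\le CN\eta,\qquad\sum(1-\chi_k)y_ky_k^\top\succeq cNI .
\end{equation}
Enlarging $C$ covers the finitely many small values of $N$.

Put $e=\|\vartheta-\theta\|$ and $e^+=\|\vartheta^+-\theta\|$. When $\chi_k=1$, we have $\E_k[\omega_k\omega_k^\top]=W_2+O(e^2\|y_k\|^2)$. The martingales
\[
M_1=\sum(1-\chi_k)\nu_ky_k^\top,\qquad M_2=\sum\chi_k\big(\omega_k\omega_k^\top-\E_k[\omega_k\omega_k^\top]\big)
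\]
have second moments $O(N)$ and $O(N\eta)$. On the event \eqref{eq:good}, inequality \eqref{eq:inv} gives
\[
e^+\le C\big(e^2+\|M_1\|/N+\|M_2\|/(N\eta)\big).
\]
This constant does not grow when $\cU$ shrinks, and $e,e^+\le\operatorname{diam}\cU$ always. For small $\cU$ we obtain $\E(e^+)^2\le\frac14\E e^2+C/(N\eta)$. Since $N\eta$ at most doubles between epochs, induction yields $\E e^2\le C/(N\eta)$.

\emph{Regret.} For $\theta\in\mathcal L_\epsilon$, equations \eqref{eq:sub} and \eqref{eq:v} give
\[
\cA_k\le Ce^2\|y_k\|^2+\chi_k(C\eta^2+\epsilon).
\]
By Lemma \ref{le:close}, $\E_N\sum_{N\le k<2N}\|y_k\|^2\le C(N+\|y_N\|^2)$. The expected excess cost of the epoch is therefore at most
\[
C\big(1+\eta^{-1}+N\eta^3+N\eta\epsilon\big)\le C\big(N^{1/4}+\sqrt{\epsilon N}\big).
\]
Summing over the powers of two $N\le T$ and applying Lemma \ref{le:reg} completes the proof.
\end{proof}

\begin{Remark}[\emph{Why the number of inputs matters}]
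At the critical price, skipping one sample in the slab $|Hx|\le\eta$ costs only $O(\eta^2)$. It still yields an observation of the lifted disturbance $Aw(t)+w(t+1)$, whose covariance is $I+AA^\top$. For one input, this covariance and $A+BK$ determine the plant locally. Balancing the exploration cost $T\eta^3$ against the estimation cost $1/\eta$ gives $T^{1/4}$. For several inputs, the directions $D=AK^\top\Omega$ with $\Omega$ skew-symmetric remain invisible to first order, although they change the optimal gain.
\end{Remark}

\section{Example}\label{sec:example}
Equation \eqref{eq:lc} can be written as $\lambda_c=\tr Q+\tr(P(AA^\top-I))$. Every regular plant with orthogonal $A$ therefore has $\lambda_c=\tr Q$. Consider the oscillator
\[
A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad Q=I,\qquad R=1 .
\]
Here $P=\mathrm{diag}\{\sqrt3,\,1+\sqrt3\}$, $K=[\sqrt3-1~~0]$, $H=(\sqrt3-1)[1~~{-1}]$, and $\lambda_c=2$.

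On a small ball around this plant, the optimal average regret has order $\sqrt T$ for $\lambda<2$ and $\log T$ for $\lambda>2$. For $\lambda=2$, the minimax regret over the nearby critical plants has order $T^{1/4}$. The rule \eqref{eq:skip} attains it by skipping a sample when the state lies in a thin strip around an estimate of the line $Hx=0$, which for this plant is $x_1=x_2$. With two inputs and $B=R=I$, the critical price is still $2$, but the minimax regret over the nearby critical plants has order $\sqrt T$.

\section{Concluding Remarks}\label{sec:end}
For regular linear Gaussian plants with bounded transmission intervals, the price $\lambda_c=\tr(K^\top GK)$ decides both whether self-triggering improves on periodic sampling and how fast the optimal co-design can be learned. The locally averaged regret has order $\sqrt T$ below this price and $\log T$ above it. At the threshold, single-input plants with at least two states have local minimax regret of order $T^{1/4}$, which requires skipping samples.

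The logarithmic upper bound holds on average and for almost every plant; we do not claim it uniformly. Algorithm \ref{alg} solves a Bellman equation once per epoch, and we make no claim about the computational cost of that step. The regret just above the threshold, uniformly in $\lambda-\lambda_c$, and the case of unknown or non-Gaussian noise are not settled here.

\begin{thebibliography}{99}
\bibitem{Heemels} W.~P.~M.~H. Heemels, K.~H. Johansson, and P.~Tabuada, ``An introduction to event-triggered and self-triggered control,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2012.
\bibitem{Gommans} T.~Gommans, D.~Antunes, T.~Donkers, P.~Tabuada, and M.~Heemels, ``Self-triggered linear quadratic control,'' \emph{Automatica}, vol.~50, 2014.
\bibitem{Nishida} S.~Nishida and K.~Okano, ``Linear quadratic control with event-based control actions: Performance beyond periodic control,'' arXiv:2611.27416, 2026.
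\bibitem{Wang} X.~Wang, J.~Berberich, J.~Sun, G.~Wang, F.~Allg\"ower, and J.~Chen, ``Model-based and data-driven control of event- and self-triggered discrete-time LTI systems,'' arXiv:2202.08019, 2022.
\bibitem{Wildhagen} S.~Wildhagen, J.~Berberich, M.~Hertneck, and F.~Allg\"ower, ``Data-driven analysis and controller design for discrete-time systems under aperiodic sampling,'' \emph{IEEE Trans. Autom. Control}, vol.~68, 2023.
\bibitem{Liu} W.~Liu, J.~Sun, G.~Wang, F.~Bullo, and J.~Chen, ``Data-driven self-triggered control via trajectory prediction,'' arXiv:2207.08596, 2022.
\bibitem{Abbasi} Y.~Abbasi-Yadkori and C.~Szepesv\'ari, ``Regret bounds for the adaptive control of linear quadratic systems,'' in \emph{Proc. Conf. Learning Theory}, 2011.
\bibitem{Mania} H.~Mania, S.~Tu, and B.~Recht, ``Certainty equivalence is efficient for linear quadratic control,'' arXiv:1902.07826, 2019.
\bibitem{Simchowitz} M.~Simchowitz and D.~J. Foster, ``Naive exploration is optimal for online LQR,'' in \emph{Proc. Int. Conf. Machine Learning}, 2020.
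\bibitem{Ziemann} I.~Ziemann and H.~Sandberg, ``Regret lower bounds for learning linear quadratic Gaussian systems,'' arXiv:2201.01680, 2022.
\bibitem{Polderman} J.~W. Polderman, ``On the necessity of identifying the true parameter in adaptive LQ control,'' \emph{Syst. Control Lett.}, vol.~8, 1986.
\bibitem{Cassel} A.~Cassel, A.~Cohen, and T.~Koren, ``Logarithmic regret for learning linear quadratic regulators efficiently,'' in \emph{Proc. Int. Conf. Machine Learning}, 2020.
\bibitem{Jedra} Y.~Jedra and A.~Proutiere, ``Minimal expected regret in linear quadratic control,'' arXiv:2109.14429, 2021.
\bibitem{Vignola} L.~Vignola, M.~Zeilinger, and B.~D. Lee, ``Polylogarithmic regret via certainty equivalence in degenerate LQR,'' arXiv:2611.21927, 2026.
\bibitem{Basei} M.~Basei, X.~Guo, A.~Hu, and Y.~Zhang, ``Logarithmic regret for episodic continuous-time linear-quadratic reinforcement learning over a finite-time horizon,'' \emph{J. Mach. Learn. Res.}, vol.~23, 2022.
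\bibitem{ZiemannPhase} I.~Ziemann and H.~Sandberg, ``On a phase transition of regret in linear quadratic control: The memoryless case,'' \emph{IEEE Control Syst. Lett.}, vol.~5, 2021.
\bibitem{Han} B.~Han, V.~Kostina, and B.~Hassibi, ``Quantized online LQR,'' arXiv:2604.11930, 2026.
\bibitem{Treven} L.~Treven, B.~Sukhija, Y.~As, F.~D\"orfler, and A.~Krause, ``When to sense and control? A time-adaptive approach for continuous-time RL,'' arXiv:2406.01163, 2024.
\bibitem{WangLee} J.~Wang, B.~D. Lee, I.~Ziemann, and N.~Matni, ``Logarithmic regret for nonlinear control,'' arXiv:2501.10261, 2025.
\bibitem{Tsybakov} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{Hairer} M.~Hairer and J.~C. Mattingly, ``Yet another look at Harris' ergodic theorem for Markov chains,'' arXiv:0810.2777, 2008.
\bibitem{HLL} O.~Hern\'andez-Lerma and J.~B. Lasserre, \emph{Discrete-Time Markov Control Processes: Basic Optimality Criteria}. Springer, 1996.
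\bibitem{Cannarsa} P.~Cannarsa and C.~Sinestrari, \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}. Birkh\"auser, 2004.
\end{thebibliography}

\end{document}
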